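# Nonlinear Subspace Embeddings from a Finite Net

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $S$ be the image of a $k$-dimensional subspace of $\mathbb R^n$ under an entrywise nonlinearity. Gajjar and Musco proved that, for a broad class of nonlinearities, a Gaussian matrix with $O(k\log(n/\epsilon)/\epsilon^2)$ rows preserves all norms in $S$ up to additive error. When the nonlinearity is also nearly linear at the origin, they obtained relative error.

We give a short proof of both theorems whose only cited ingredient is the Johnson–Lindenstrauss tail bound for a single vector. It uses no piecewise linear interpolation, no bound on the regions of a hyperplane arrangement, no subspace embedding theorem and no spectral norm estimate. It also replaces the second derivative assumption by Lipschitz continuity, and lowers the dimension for relative error to $O(k\log n/\epsilon^2)$.

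## 1 Introduction

The most basic way to show that a random linear map preserves an infinite set is to approximate the set by a finite one and take a union bound. For the outputs of a neural network layer, the usual form of this argument needs bounded inputs and gives only additive error. We show that, for the activations studied by Gajjar and Musco [5], a better choice of finite set removes both limitations.

### 1.1 Low-Distortion Embeddings

**Definition 1 (Low-Distortion Embedding [5]).** A matrix $\Pi\in\mathbb R^{m\times n}$ is an *$(\epsilon_1,\epsilon_2)$-error embedding* for $S\subseteq\mathbb R^n$ if
$$\big|\,\|\Pi y\|_2-\|y\|_2\,\big|\le \epsilon_1\|y\|_2+\epsilon_2\qquad\text{for all }y\in S.$$
An $(\epsilon,0)$-error embedding is an *$\epsilon$-relative-error embedding*.

Throughout, $\Pi$ has independent $\mathcal N(0,1/m)$ entries. We take $k\ge1$ and $n\ge2$, so that the logarithms below do not vanish.

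### 1.2 Subspaces Under Nonlinear Transformations

Fix a $k$-dimensional subspace $Z\subseteq\mathbb R^n$ and a function $f:\mathbb R\to\mathbb R$. Scalar functions act on vectors entrywise, and the set to be embedded is
$$S=f(Z)=\{f(x):x\in Z\}.$$
The hypotheses of [5] are the following, for constants $a,b,c,g_1,g_3>0$ and $d_1,d_2,e_1,e_2,g_2\in\mathbb R$.

1. **Bounded Second Derivative.** $|f''|\le a$, and $f''$ has finitely many discontinuities.
2. **Linear Asymptotes.** For every $\epsilon\in(0,1]$, we have $|f(t)-d_1t-e_1|\le\epsilon$ when $t\ge c/\epsilon^b$, and $|f(t)-d_2t-e_2|\le\epsilon$ when $t\le -c/\epsilon^b$.
3. **Linear Near Origin.** $|g_2t-f(t)|\le g_3f(t)^2$ whenever $|f(t)|\le g_1$.

In Condition 1, $f$ is continuous, and $f''$ may be undefined at the finitely many exceptional points, as happens for the ELU. Condition 3 is written in [5] in terms of $y=f(t)$ and $t=f^{-1}(y)$. All hidden constants depend on $f$ alone.

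### 1.3 Our Contributions

We prove the two main theorems of [5] in the following form.

**Theorem 1 (Additive Error Embedding).** Let $f$ satisfy Conditions 1 and 2, or more generally let $f$ be Lipschitz and satisfy Condition 2. For $\epsilon_1,\epsilon_2,\delta\in(0,1]$,
$$m=O\left(\frac{k\log(n/\epsilon_2)+\log(1/\delta)}{\epsilon_1^2}\right)$$
rows suffice for $\Pi$ to be an $(\epsilon_1,\epsilon_2)$-error embedding for $S$ with probability at least $1-\delta$.

**Theorem 2 (Relative Error Embedding).** Let $f$ be as in Theorem 1 and also satisfy Condition 3. For $\epsilon,\delta\in(0,1]$,
$$m=O\left(\frac{k\log n+\log(1/\delta)}{\epsilon^2}\right)$$
rows suffice for $\Pi$ to be an $\epsilon$-relative-error embedding for $S$ with probability at least $1-\delta$.

The first bound equals that of [5]. The second has $\log n$ where [5] has $\log(n/\epsilon)$.

The proof rests on two observations. First, any point of $Z$, however large, can be slid within $Z$ until $k$ independent coordinates lie on a given grid, without any coordinate crossing a grid point. This gives a small net for the outputs of bounded norm. Second, to preserve the norm of $y$, it is enough that $y$ be within $\ell_1$ distance $O(\|y\|_2)$ of a multiple of a net point. This requirement is so loose that rescaling handles very large and very small outputs.

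| Task | Proof in [5] | This proof |
|---|---|---|
| Control $f$ | Piecewise linear approximant and interpolation error formula | Lipschitz inequality |
| Reduce to finitely many objects | Cited bound on regions of an arrangement | Choose $k$ coordinates and $k$ grid values |
| Embed those objects | Cited subspace embedding theorem | Tail bound for one vector |
| Control the remainder | Cited spectral norm bound | The same tail bound |

*Table 1: Ingredients of the two proofs.*

### 1.4 Applications

Compressed sensing from generative models requires that distances between points of $S$ be preserved. Section 5 derives the distance theorem of [5] by the same method. It is not needed for Theorems 1 and 2.

### 1.5 Related Work

Bora et al. [3] embed the range of a ReLU network by covering it with subspaces, and the range of a Lipschitz network with bounded inputs by a net. Gajjar and Musco [5] reduce smooth activations to the first method. Theirs is the only earlier proof of these theorems that we know. We keep two of its ideas: using a grid on a bounded window and the asymptotes outside it, and comparing a small output $f(x)$ with $g_2x$.

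Scott, Plan and Yılmaz [8] recently obtained relative error for differences of sigmoid outputs when one of the two is away from saturation. That result is not implied by ours. Its proof also uses piecewise linear approximation, arrangements, subspace embeddings and a spectral norm bound.

Our individual tools are classical. The bilinear expansion in Lemma 1 is familiar from net proofs of linear subspace embeddings [10] and from work on the distortion of convex hulls [6, 7]. The sliding in Lemma 2 is the usual way to reach a vertex of a polyhedron, as in Beck–Fiala rounding [2]. For bounded monotone $f$, nets like that of Lemma 3 also follow from pseudo-dimension bounds [1, Chapter 12]. Clarkson, Wang and Woodruff [4] combine an additive net with a scale-invariant one for Tukey regression. Our contribution is to show that these elementary tools suffice for the whole class in [5].

## 2 Embeddings Near a Finite Union of Lines

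We use one probabilistic fact, the $\chi^2$ tail bound behind the Johnson–Lindenstrauss lemma [9, Example 2.11]. For fixed $y\in\mathbb R^n$ and $\epsilon\in(0,1)$,
$$\Pr\Big[\,\big|\|\Pi y\|_2^2-\|y\|_2^2\big|>\epsilon\|y\|_2^2\Big]\le 2e^{-m\epsilon^2/8}.\tag{1}$$
Any distribution with a tail bound of this form could replace the Gaussian.

For a finite nonempty set $A\subset\mathbb R^n$, let
$$\Delta_A(y)=\min_{u\in A,\ \lambda\in\mathbb R}\|y-\lambda u\|_1$$
be the $\ell_1$ distance from $y$ to the lines spanned by points of $A$. It can only decrease when $A$ is enlarged.

**Lemma 1.** Let $\epsilon\in(0,1)$ and $m\ge 8\epsilon^{-2}\ln\big(4(|A|+n)^2/\delta\big)$. With probability at least $1-\delta$,
$$\big|\|\Pi y\|_2^2-\|y\|_2^2\big|\le\epsilon\big(\|y\|_2+2\Delta_A(y)\big)^2\qquad\text{for all }y\in\mathbb R^n.$$

*Proof.* Let $U$ consist of the standard basis vectors and the nonzero points of $A$ scaled to unit length. Put $M=\Pi^\top\Pi-I$. By (1) and a union bound, with probability at least $1-\delta$ we have $|z^\top Mz|\le\epsilon\|z\|_2^2$ for all $z=u\pm w$ with $u,w\in U$. Polarization then gives
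$$|u^\top Mw|\le\tfrac{\epsilon}{4}\big(\|u+w\|_2^2+\|u-w\|_2^2\big)=\epsilon\qquad(u,w\in U).$$
Write $y=\lambda u+r$ with $u\in A$ and $\|r\|_1=\Delta_A(y)$. Expanding $r$ in the standard basis gives $y=\sum_j\alpha_ju_j$ with $u_j\in U$ and
$$\sum_j|\alpha_j|\le\|\lambda u\|_2+\|r\|_1\le\|y\|_2+2\Delta_A(y).$$
By bilinearity, $|y^\top My|\le\epsilon\big(\sum_j|\alpha_j|\big)^2$. ∎

The remaining work is deterministic: we must find a small set $A$ for which $\Delta_A$ is controlled on $S$.

## 3 Additive Error Embeddings

**Theorem 1 (restated).** If $f$ satisfies Condition 2, and is Lipschitz or satisfies Condition 1, then $O\big((k\log(n/\epsilon_2)+\log(1/\delta))/\epsilon_1^2\big)$ rows give an $(\epsilon_1,\epsilon_2)$-error embedding for $S$ with probability at least $1-\delta$.

We first check that Conditions 1 and 2 make $f$ Lipschitz. By Condition 2 with $\epsilon=1$, $f$ changes by at most $D=\max_j|d_j|+2$ over any unit interval outside $[-c,c]$. If that interval contains no exceptional point, the mean value theorem and $|f''|\le a$ give $|f'|\le D+a$ on it. On the remaining bounded region $f'$ is bounded too, since it is $a$-Lipschitz between exceptional points.

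Next comes the rounding step. A finite nonempty set $T\subset\mathbb R$ cuts the line into closed intervals, two of which are rays. We call these intervals *cells*.

**Lemma 2.** There is a set $V\subset Z$ with $|V|\le(n|T|)^k$ such that every $x\in Z$ has a *rounding* $v\in V$, meaning that $x_i$ and $v_i$ lie in a common cell for every $i$.

*Proof.* Let $V$ consist of the points of $Z$ obtained by prescribing values in $T$ for $k$ coordinates that are linearly independent as functionals on $Z$. Each such choice determines one point, so $|V|\le(n|T|)^k$.

Given $x$, fix a cell $I_i\ni x_i$ for each $i$. Among all $v\in Z\cap\prod_iI_i$, choose one for which $J=\{i:v_i\in T\}$ is largest. Suppose that a nonzero $w\in Z$ vanishes on $J$. Move $v$ along $w$ or $-w$, choosing the sign so that some coordinate approaches a point of $T$, and stop when a coordinate outside $J$ first reaches $T$. No coordinate has left its cell and $J$ has grown, a contradiction. So the coordinates in $J$ have rank $k$ on $Z$, and $v\in V$. ∎

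Rounding gives a net with no restriction on the size of the input. We state this for a general function $\phi$, since we will also apply it to the limiting shapes of $f$ at infinity and at zero.

**Lemma 3.** Let $\phi$ be Lipschitz and satisfy Condition 2, and let $\eta\in(0,1]$. There is a set $A$ with $\log|A|=O(k\log(n/\eta))$, the constant depending only on $\phi$, such that:

**(a)** $\Delta_A(y)\le\eta$ for every $y\in\phi(Z)$ with $\|y\|_2\le n$.

**(b)** If $\phi(\lambda t)=\lambda\phi(t)$ for all $\lambda>0$ and $t\in\mathbb R$, then $\Delta_A(y)\le\|y\|_2+2\|y-w\|_1$ for all $y\in\mathbb R^n$ and $w\in\phi(Z)$.

*Proof.* (a) Put $\gamma=\eta/n$. Choose $R=(n/\eta)^{O(1)}$ such that $R\ge c(2/\gamma)^b$, and such that $|d_j|R>n+|e_j|+1$ for each nonzero slope $d_j$. On each of the rays beyond $\pm R$, the function $\phi$ is within $\gamma/2$ of its asymptote. So it varies by at most $\gamma$ on that ray if the slope is zero, and $|\phi|>n$ there otherwise.

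Let $T$ be a grid on $[-R,R]$, including the endpoints, so fine that $\phi$ varies by at most $\gamma$ on each bounded cell. Since $\phi$ is Lipschitz, $(n/\eta)^{O(1)}$ points suffice. Take $A=\phi(V)$, with $V$ from Lemma 2. If $\|\phi(x)\|_2\le n$, then no $x_i$ lies on a ray where $|\phi|>n$. A rounding $v$ of $x$ therefore satisfies $\|\phi(x)-\phi(v)\|_1\le n\gamma=\eta$.

(b) If $w\ne0$, then $w/\|w\|_2\in\phi(Z)$. Applying (a) and rescaling gives $\Delta_A(w)\le\|w\|_2$, which also holds for $w=0$. Hence
$$\Delta_A(y)\le\|w\|_2+\|y-w\|_1\le\|y\|_2+2\|y-w\|_1.\qquad∎$$

*Proof of Theorem 1.* Let $h(t)=d_1t$ for $t\ge0$ and $h(t)=d_2t$ for $t\le0$. By continuity and Condition 2, $B=\sup|f-h|$ is finite. For $\eta\in(0,1]$, let $A$ be the union of the sets that Lemma 3 gives for $f$ and for $h$.

Consider $y=f(x)\in S$. If $\|y\|_2\le n$, part (a) applies. Otherwise $\|y-h(x)\|_1\le Bn\le B\|y\|_2$, and we use part (b) with $w=h(x)$. Thus
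$$\Delta_A(y)\le\max\{\eta,\ (1+2B)\|y\|_2\}\qquad\text{for all }y\in S.\tag{2}$$

Take $\eta=\epsilon_2$ and apply Lemma 1 with accuracy $\epsilon_1/(3+4B)^2$, which needs the stated number of rows. With probability at least $1-\delta$,
$$\big|\|\Pi y\|_2^2-\|y\|_2^2\big|\le\epsilon_1\max\{\|y\|_2,\epsilon_2\}^2\qquad\text{for all }y\in S.$$
If $\|y\|_2\ge\epsilon_2$, dividing by $\|\Pi y\|_2+\|y\|_2$ shows that the two norms differ by at most $\epsilon_1\|y\|_2$. Otherwise they differ by at most $\epsilon_2$, because $|p-q|^2\le|p^2-q^2|$ for $p,q\ge0$. ∎

### 3.1 Example Nonlinearities

The Sigmoid $1/(1+e^{-t})$, the SoftPlus $\ln(1+e^t)$ and the Gaussian $e^{-t^2}$ are all $1$-Lipschitz. Each is within $e^{-|t|}$ of its asymptote for $|t|\ge1$, so Condition 2 holds with $b=c=1$. The function $h$ is the ReLU for the SoftPlus, and is zero for the other two.

## 4 Relative Error Embeddings

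Inequality (2) already gives relative error for outputs of norm at least $\eta$. Condition 3 lets us treat the smaller outputs exactly as we treated the large ones.

**Theorem 2 (restated).** If $f$ is as in Theorem 1 and satisfies Condition 3, then $O\big((k\log n+\log(1/\delta))/\epsilon^2\big)$ rows give an $\epsilon$-relative-error embedding for $S$ with probability at least $1-\delta$.

*Proof.* Take the set $A$ of (2) with the constant $\eta=\min\{1,g_1\}$, and add to it the set that Lemma 3 gives for $\phi(t)=g_2t$. Then $\log|A|=O(k\log n)$.

If $y=f(x)\in S$ has $\|y\|_2\le\eta$, Condition 3 applies to every coordinate, so
$$\|y-g_2x\|_1\le g_3\|y\|_2^2\le g_3\|y\|_2.$$
Use Lemma 3(b) for these $y$, and (2) for the others. With $K=3+4\max\{B,g_3\}$, we get $\|y\|_2+2\Delta_A(y)\le K\|y\|_2$ on all of $S$.

Lemma 1 with accuracy $\epsilon/K^2$ now gives, with probability at least $1-\delta$, that $\big|\|\Pi y\|_2^2-\|y\|_2^2\big|\le\epsilon\|y\|_2^2$ for all $y\in S$. This implies $\big|\|\Pi y\|_2-\|y\|_2\big|\le\epsilon\|y\|_2$. ∎

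The set $A$ does not depend on $\epsilon$, which is why no $\log(1/\epsilon)$ term appears.

### 4.1 Example Nonlinearities

The SoftSign $f(t)=t/(1+|t|)$ is $1$-Lipschitz and lies within $1/|t|$ of its asymptotes. It also satisfies $|t-f(t)|=(1+|t|)f(t)^2$, so Condition 3 holds with $(g_1,g_2,g_3)=(1/2,1,2)$. The further examples Tanh, ArcTan, SQNL and ELU are discussed in [5].

## 5 Application: Compressed Sensing from Generative Models

The recovery guarantee of [3] for signals in $S$ requires a lower bound on $\|\Pi(y-y')\|_2$ for all $y,y'\in S$. Theorem 4 of [5] supplies one, and it also follows from rounding.

**Theorem 3 (Additive Error Embedding for Distances).** Theorem 1 remains true with $S-S=\{y-y':y,y'\in S\}$ in place of $S$.

*Proof.* It suffices to prove Lemma 3(a) for the sets $\phi(Z)-\phi(Z)$ with $\phi\in\{f,h\}$. Part (b) then follows for $h(Z)-h(Z)$, which is closed under positive scaling, and the proof of Theorem 1 applies with $2B$ in place of $B$.

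The function $\rho=\phi-h$ is Lipschitz, is bounded by $B$, and satisfies Condition 2 with both slopes zero. Put $\gamma=\eta/(3n)$. As in Lemma 3, choose a grid $T$ of size $(n/\eta)^{O(1)}$ on $[-R,R]$ such that $\rho$ varies by at most $\gamma$ on every cell. Arrange also that $0\in T$, that $R>n+2B$, and that bounded cells have length at most $\gamma$. Apply Lemma 2 to the $2k$-dimensional subspace
$$\big\{\big(x,\ x',\ (d_jx-d_lx')_{j,l\in\{1,2\}}\big):x,x'\in Z\big\}\subseteq\mathbb R^{6n}.$$

Suppose $\|\phi(x)-\phi(x')\|_2\le n$, let $(v,v')$ be the rounded pair, and fix $i$. Since $0\in T$, a single choice of $j,l$ gives both
$$h(x_i)-h(x_i')=d_jx_i-d_lx_i'\qquad\text{and}\qquad h(v_i)-h(v_i')=d_jv_i-d_lv_i'.$$
These two numbers share a cell. The first has absolute value at most $n+2B<R$, so the cell is bounded and they differ by at most $\gamma$. Rounding also changes each of $\rho(x_i)$ and $\rho(x_i')$ by at most $\gamma$. Hence $\phi(x)-\phi(x')$ is within $\ell_1$ distance $3n\gamma=\eta$ of $\phi(v)-\phi(v')$, which takes at most $(n/\eta)^{O(k)}$ values. ∎

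### 5.1 Conclusions and Future Work

Both main theorems of [5] reduce to preserving inner products on one explicit finite set. The rounding step relies on the inputs to $f$ lying in a subspace, so we have treated only a single nonlinear layer. It would be interesting to find an equally direct net for deeper networks with unbounded smooth activations.
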